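# The Normal Approximation to SGMM: A Sharp Subpolynomial Rate in Continuous Designs with a Fixed Initialization Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic 2SLS and efficient SGMM estimators of Chen, Lee, Liao, Seo, Shin and Song (2023) have the same normal limits as their offline counterparts. We determine how fast these limits are approached. Consider a fixed, identified linear IV model with sub-Gaussian regressors and instruments, eight error moments, and a bounded density; an intercept and exogenous regressors are allowed. With a fixed initialization sample and learning rate $\gamma_0i^{-a}$, $1/2<a<1$, the Kolmogorov distance to normality of a nondegenerate contrast is
$$
\exp\Big\{-\Big(\frac{\mathcal I}{2(1-a)}+o(1)\Big)\frac{\log n}{\log\log n}\Big\}.
$$
Here $\mathcal I$, assumed finite, is the smallest Kullback–Leibler divergence from the true law at which the rank condition fails. The error therefore decays more slowly than every power of $n$, however strong the instruments are. For SGMM we assume a warm-up length between $\sqrt n$ and $n^{1-\nu}$. We also find the sharp exponent for tail probabilities. For stochastic 2SLS, every positive moment of the error diverges, and an initialization sample of size $n_0\le\sqrt n$ gives a polynomial rate if and only if $n_0\gtrsim\log n$.

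## 1. Introduction

Stochastic approximation makes estimation feasible when data are too numerous to store or arrive as a stream. Its statistical justification goes back to Polyak and Juditsky (1992), who showed that averaged iterates are asymptotically normal and efficient. Chen, Lee, Liao, Seo, Shin and Song (2023, CLLSSS hereafter) carried this program to overidentified instrumental variable (IV) regression. Their estimators, S2SLS and SGMM, precondition each step by a left inverse of the running Jacobian, and they match offline 2SLS and efficient GMM to first order. Later work treats time series (Leung et al., 2025) and nonlinear moments (Chen, Kim, et al., 2026; Nguyen, 2026).

The natural next step is a rate of convergence. Offline 2SLS is a smooth function of sample means, so its normal approximation error is $O(n^{-1/2})$ under moment conditions (Pinelis and Molzon, 2016). Polynomial rates are also known for averaged stochastic gradient descent (Shao and Zhang, 2022), for linear stochastic approximation (Butyrin et al., 2025, 2026), and for data-driven preconditioners that satisfy a stabilization condition (An and Huo, 2026). Li, Liang and Zhang (2026) study partial-sum processes and give polynomial lower bounds. One might therefore expect a polynomial rate for S2SLS and SGMM when the data are well behaved.

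In this paper, we show that there is none, and we find the true rate on the logarithmic scale. We work with a fixed light-tailed continuous design, a fixed initialization sample and a nondegenerate contrast, as specified in (A1)–(A7) below. Write
$$
\ell_n=\frac{\log n}{(1-a)\log\log n}.
$$
The normal approximation error is $\exp\{-(\mathcal I/2+o(1))\ell_n\}$, and the probability of an estimation error above any fixed size is $\exp\{-(\mathcal I+o(1))\ell_n\}$. Both statements hold for S2SLS, and for SGMM with a warm-up length between $\sqrt n$ and $n^{1-\nu}$. For centered Gaussian regressors and instruments, $\mathcal I=-\frac12\log(1-\rho^2)$, where $\rho$ is their smallest canonical correlation.

The lower bounds hold for every design satisfying the assumptions and every learning rate allowed in the central limit theorems of CLLSSS. For S2SLS, they carry over to interval coverage and to the random scaling statistic. For S2SLS we also show that a polynomial rate is restored by an initialization sample of logarithmic size or by a cap on the gain.

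The closest precedent is Godichon-Baggioni and Tarrago (2023, Appendix F). They construct one-dimensional examples in which an unregularized stochastic Newton method fails to converge in quadratic mean, because the iterate can be multiplied repeatedly by factors of order $i^{1-a}$. That growth mechanism also drives our results, and the cap we use is of the type they propose. Chen, Roy, et al. (2024) observe early divergence in a related IV recursion, and Leung et al. (2025) report that SGMM is sensitive to its initial learning rate. To our knowledge, the subpolynomial rate for the averaged estimator, its sharp constant and the logarithmic initialization threshold are new.

Section 2 treats S2SLS, Section 3 treats SGMM, and Section 4 gives consequences for inference. Section 5 studies the two remedies, and Section 6 lists limitations and extensions. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, the smallest being $\sigma_{\min}$. The condition number of a positive definite matrix is $\operatorname{cond}$. We let $\mathcal Z$ be standard normal, $\log^+=\max\{\log,0\}$, and $\mathbb E[X;F]=\mathbb E[X1_F]$.

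## 2. Exact Rates for Stochastic Instrumental Variable Regression

### 2.1. Model

Let
$$
y_i=x_i'\beta_*+u_i,\qquad \mathbb E[z_iu_i]=0,
$$
where $x_i\in\mathbb R^{d_\beta}$, $z_i\in\mathbb R^{d_g}$ and $d_g\ge d_\beta$. Put $w_i=(x_i',z_i',u_i)'$, $g_i(\beta)=z_i(x_i'\beta-y_i)$ and $G_i=z_ix_i'$. We drop the subscript for a generic observation and set
$$
G=\mathbb E[zx'],\quad Q=\mathbb E[zz'],\quad\Omega=\mathbb E[u^2zz'],\quad K=(G'Q^{-1}G)^{-1}G'Q^{-1}.
$$
The initialization sample has indices $1-n_0,\dots,0$, and the main sample has indices $1,2,\dots$. The observations up to index $i$ generate $\mathcal F_i$. There are $N_i=n_0+i$ of them.

### 2.2. S2SLS Algorithm

For a fixed $\eta_0\ge0$, define
$$
S_i=\sum_{l\le i}z_lx_l',\qquad \Phi_i=\frac{S_i}{N_i},\qquad Q_i=\frac1{N_i}\Big(n_0\eta_0I+\sum_{l\le i}z_lz_l'\Big),\qquad W_i=Q_i^{-1}.
$$
The S2SLS algorithm of CLLSSS is
$$
\beta_i=\beta_{i-1}-\gamma_iK_{i-1}g_i(\beta_{i-1}),\qquad K_i=(\Phi_i'W_i\Phi_i)^\dagger\Phi_i'W_i,\qquad\bar\beta_n=\frac1n\sum_{i=1}^n\beta_i. \tag{1}
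$$
Under our assumptions, the generalized inverse $\dagger$ is almost surely an ordinary inverse (Lemma 3).

### 2.3. Intuition Behind the Rate

The following is only a heuristic. Take $d_\beta=d_g=1$. Then $S_i$ is a random walk with drift $G\neq0$, and step $i$ multiplies the current error by $1-\gamma_iN_{i-1}G_i/S_{i-1}$.

With probability about $e^{-\mathcal Im}$, the walk stays in a bounded interval for $m$ steps. The multipliers are then of order $i^{1-a}$, so the error grows to about $(m!)^{1-a}$. The iterates later recover, but their sum retains this excursion. It distorts the normal approximation once $(m!)^{1-a}>\sqrt n$, which takes only $m\approx\ell_n/2$ steps.

A proof must show that no cheaper route to a large error exists in any dimension. It must also show that the excursion does not cancel in the average.

### 2.4. Asymptotic Properties

Define
$$
\mathcal I=\inf_{\|v\|=1}\ \sup_{\lambda\in\mathbb R^{d_g}}\Big\{-\log\mathbb E\,e^{(\lambda'z)(x'v)}\Big\}. \tag{2}
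$$
Fix a contrast $\psi\in\mathbb R^{d_\beta}$.

**Assumption.**

- **(A1)** The $w_i$ are i.i.d. with a law that does not depend on $n$. The matrix $G$ has rank $d_\beta$, and $Q$ is nonsingular.
- **(A2)** $\gamma_i=\gamma_0i^{-a}$ for constants $\gamma_0>0$ and $a\in(1/2,1)$.
- **(A3)** $n_0\ge d_g$, and $\beta_0$ is $\mathcal F_0$-measurable. For some $\kappa>0$, $\mathbb E\|\beta_0\|^\kappa$ is finite, with a uniform bound if $n_0$ varies.
- **(A4)** $\mathbb E\exp\{t(\|x\|^2+\|z\|^2)\}<\infty$ for some $t>0$, and $\mathbb Eu^8<\infty$.
- **(A5)** $w$ has a bounded density with respect to Lebesgue measure on some affine subspace $\mathcal A$, and $u$ is not almost surely a linear function of $x$.
- **(A6)** $\mathcal I<\infty$.
- **(A7)** $\psi'Kz$ is not almost surely constant.

Condition (A3) allows any constant starting value, including $\beta_*$. For fixed $n_0$, Lemma 3 shows that it also allows 2SLS on the initialization sample. The subspace in (A5) accommodates an intercept and regressors that serve as their own instruments.

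Condition (A6) holds if some regressor takes both signs with positive conditional probability given $z$. It fails for least squares, where $z=x$. Since $KG=I$, condition (A7) holds whenever $\psi$ is not a multiple of $\mathbb E[x]$, which covers every slope coefficient in a model with an intercept. It holds for all $\psi\ne0$ if $\operatorname{var}(z)$ is nonsingular.

**Remark 1 (The constant).** Lemma 4 shows that $\mathcal I>0$. Moreover, $\mathcal I$ is the infimum of $\mathrm{KL}(P'\|P)$ over laws $P'$ under which $\mathbb E_{P'}[zx']$ is rank deficient, where $P$ is the true law. One inequality follows from $\mathrm{KL}(P'\|P)\ge\mathbb E_{P'}f-\log\mathbb Ee^f$. The tilted laws in the proof of Lemma 4 give the other.

For standard normal $U,V$ with correlation $r$, we have $\mathbb Ee^{tUV}=\{(1-tr)^2-t^2\}^{-1/2}$ wherever it is finite, and its infimum is $\sqrt{1-r^2}$. Hence $\mathcal I=-\frac12\log(1-\rho^2)$ for centered Gaussian $(x,z)$.

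The first result shows that the size of the iterate is governed by the time the Jacobian walk spends near the rank-deficient matrices. Let
$$
\Xi_j=\sum_{i=1}^j\log\Big(1+\frac{\gamma_iN_{i-1}}{\max\{1,\sigma_{\min}(S_{i-1})\}}\Big),\qquad B_j=\max_{0\le i\le j}\|\beta_i-\beta_*\|.
$$

**Lemma 1 (Growth of the iterates).** *Let (A1)–(A5) hold. There are constants $\kappa,C>0$ such that, for all $n_0$ and $j$, some $X\ge0$ with $\mathbb Ee^{\kappa X}\le C^{N_j}$ satisfies*
$$
\Xi_j-X\le\log(1+\|\beta_j-\beta_*\|)\le\log(1+B_j)\le\Xi_j+X.
$$

We next give the tail probabilities of the averaged estimator.

**Theorem 1.** *Let (A1)–(A7) hold with $n_0$ fixed. For every $\theta>1/2$ and $\varepsilon>0$, S2SLS satisfies*
$$
\mathbb P\big(|\psi'(\bar\beta_n-\beta_*)|>\varepsilon n^{\theta-1}\big)=\exp\{-(\theta\mathcal I+o(1))\ell_n\}. \tag{3}
$$

**Remark 2.** Take $\theta=1$. As $\delta\to0$, the sample size needed for a fixed accuracy with confidence $1-\delta$ satisfies $\log n\sim(1-a)\mathcal I^{-1}\log(1/\delta)\log\log(1/\delta)$. It thus exceeds every power of $1/\delta$.

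Let $\omega^2=\psi'K\Omega K'\psi$ be the asymptotic variance, and define
$$
\Delta_n=\sup_t\big|\mathbb P\big(\sqrt n\,\psi'(\bar\beta_n-\beta_*)\le\omega t\big)-\mathbb P(\mathcal Z\le t)\big|.
$$

**Theorem 2.** *Let (A1)–(A7) hold with $n_0$ fixed. Then S2SLS satisfies*
$$
\Delta_n=\exp\{-(\mathcal I/2+o(1))\ell_n\}. \tag{4}
$$
*In particular, $n^r\Delta_n\to\infty$ for every $r>0$.*

**Corollary 1.** *Under the same conditions, for all $p,r>0$,*
$$
n^{-r}\,\mathbb E|\psi'(\bar\beta_n-\beta_*)|^p\to\infty,\qquad\text{and}\qquad\mathbb E\|\beta_n-\beta_*\|^p\ge(n!)^{p(1-a)}e^{-C_pn}\ \text{ for large }n.
$$
*The expectations may be infinite.*

CLLSSS prove a mean square bound of order $\gamma_n$ for iterates localized by a stopping time. Corollary 1 shows that this localization cannot be removed.

## 3. Efficient Estimation

SGMM runs S2SLS for $n_1$ steps. It then continues (1) with
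$$
W_i^{-1}=\frac1{N_i}\Big(N_{n_1}Q_{n_1}+\sum_{l=n_1+1}^ig_l(\bar\beta_{n_1})g_l(\bar\beta_{n_1})'\Big),\qquad i>n_1. \tag{5}
$$
This is the closed form of the weight recursion in CLLSSS. We add one condition.

**Assumption. (A8)** $\sqrt n\le n_1\le n^{1-\nu}$ for some $\nu>0$ and all large $n$.

It covers the choice $n_1=10\sqrt n$ used by CLLSSS.

**Theorem 3.** *Let (A1)–(A8) hold with $n_0$ fixed. Then SGMM satisfies (3) for every $\theta\in(1/2,1]$ and $\varepsilon>0$. It also satisfies (4), with $\omega^2=\psi'(G'\Omega^{-1}G)^{-1}\psi$.*

The additional difficulty is that an early excursion corrupts $\bar\beta_{n_1}$, and hence all later weights. The proof controls the second stage even when $\bar\beta_{n_1}$ is very large.

## 4. Inference

Let $q_\alpha$ satisfy $\mathbb P(|\mathcal Z|>q_\alpha)=\alpha$. The random scaling statistic (Kiefer, Vogelsang and Bunzel, 2000; Lee et al., 2022) and its reference distribution are
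$$
t_n=\frac{\sqrt n\,\psi'(\bar\beta_n-\beta_*)}{\big\{n^{-2}\sum_{s=1}^n\big(\sum_{i=1}^s\psi'(\beta_i-\bar\beta_n)\big)^2\big\}^{1/2}},\qquad t_\infty=\frac{\mathbb W(1)}{\big\{\int_0^1(\mathbb W(r)-r\mathbb W(1))^2dr\big\}^{1/2}},
$$
where $\mathbb W$ is a standard Wiener process.

**Corollary 2.** *Let (A1)–(A7) hold with $n_0$ fixed, and consider S2SLS.*

*(a) For every $\alpha\in(0,1)$, the normal interval with the true asymptotic variance undercovers for large $n$:*
$$
\mathbb P\big(\sqrt n\,|\psi'(\bar\beta_n-\beta_*)|>q_\alpha\omega\big)=\alpha+\exp\{-(\mathcal I/2+o(1))\ell_n\}.
$$

*(b)* $\sup_t|\mathbb P(t_n\le t)-\mathbb P(t_\infty\le t)|\ge\exp\{-(\mathcal I/2+o(1))\ell_n\}$.

Part (b) is not an undercoverage statement. A large excursion inflates both the numerator and the denominator, and drives $|t_n|$ to $\sqrt3$.

## 5. Restoring a Polynomial Rate

We first let the initialization sample grow with $n$.

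**Theorem 4.** *Let (A1)–(A7) hold with $d_g\le n_0=n_0(n)\le\sqrt n$, and consider S2SLS.*

*(a) If $n_0=o(\log n)$, then $\Delta_n=\exp\{-(\mathcal I+o(1))(n_0+\ell_n/2)\}$.*

*(b) $\Delta_n=O(n^{-r})$ for some $r>0$ if and only if $\liminf_n n_0/\log n>0$.*

Part (a) points to $n_0\mathcal I$ as the measure of protection given by the initialization sample. It also suggests why the effect does not appear in the simulations of CLLSSS, which combine $n_0=1000$ with strong instruments.

The second remedy does not require knowledge of $n$.

**Theorem 5.** *Let (A1)–(A7) hold with $n_0$ fixed and $\mathbb E\|\beta_0\|<\infty$. In the S2SLS step, replace $K_{i-1}$ by $K_{i-1}\min\{1,\gamma_i^{-1/2}/\|K_{i-1}\|\}$. Then $\Delta_n=O(n^{-(1-a)/4})$.*

Nguyen (2026) adds a truncation of the SGMM gain as a device for the proofs. Theorems 2 and 5 show that a safeguard of this kind can change the order of the approximation error, although it acts only finitely often.

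## 6. Extensions

Assumption (A5) excludes discrete instruments, and therefore both empirical examples in CLLSSS. On a lattice the Jacobian walk can approach singular matrices in other ways, and we do not know whether the constant remains $\mathcal I$. Our rates are exact on the logarithmic scale and are not intended as numerical approximations at a given $n$. We have not proved a matching upper bound in Corollary 2(b), and we do not claim that the exponent in Theorem 5 is optimal.

## Appendix

### A.1. Proofs

By translation, take $\beta_*=0$. The positive constants $c,C,\kappa$ may change between lines, and do not depend on $n$, $n_0$ or time indices. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$ and
$$
T_n=\sum_{i=1}^n\beta_i,\qquad M_n=\sum_{i=1}^nKz_iu_i,\qquad\Gamma_i=\sum_{l=1}^i\gamma_l,\qquad\tau_i=1+\frac1{N_i}\sum_{l\le i}(\|x_l\|^2+\|z_l\|^2),
$$
with $\tau_{-n_0}=1$. The auxiliary Lemmas 2–5 are proved in Section A.2, without using the results of this section.

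A family of variables $X\ge0$ indexed by $(n_0,j)$ is *tame* if $\mathbb Ee^{\kappa X}\le C^{N_j}$ for some $\kappa,C$. Constant multiples and sums of two tame variables are tame, by Cauchy–Schwarz. So is $\sum_{i\le j}D_i$ when the $D_i\ge0$ are adapted and $\mathbb E_{i-1}e^{\kappa D_i}\le C$.

Since $K_i=(W_i^{1/2}\Phi_i)^\dagger W_i^{1/2}$ and $K_i\Phi_i=I$,
$$
\frac1{\sigma_{\min}(\Phi_i)}\le\|K_i\|\le\frac{\operatorname{cond}(W_i)^{1/2}}{\sigma_{\min}(\Phi_i)}. \tag{6}
$$
The recursion gives
$$
1+\|\beta_i\|\le(1+\|\beta_{i-1}\|)\big(1+\gamma_i\|K_{i-1}\|\|w_i\|^2\big). \tag{7}
$$
By (A4) and Bernstein's inequality, for $0<t\le1$,
$$
\mathbb P\Big(\|\Phi_i-G\|+\Big\|N_i^{-1}\sum_{l\le i}z_lz_l'-Q\Big\|>t\Big)\le Ce^{-ct^2N_i}. \tag{8}
$$

We also use truncated gains. Fix a sufficiently large constant $\Lambda$. Let $\delta\in(0,1/2]$, with $\delta=1/2$ unless stated otherwise. Put $\tilde K_i=K_i$ if $\|K_i\|\le\Lambda$ and $\Lambda\|\Phi_i-G\|\le\delta$, and put $\tilde K_i=K$ otherwise. Because $I-K_iG=K_i(\Phi_i-G)$ and $KG=I$,
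$$
\|\tilde K_i\|\le\Lambda,\qquad\|I-\tilde K_iG\|\le\min\{\delta,\Lambda\|\Phi_i-G\|\}. \tag{9}
$$
Starting from $\Pi_{j,j}=I$ and $\xi_{j,j}=0$, define
$$
\Pi_{j,i}=(I-\gamma_i\tilde K_{i-1}G_i)\Pi_{j,i-1},\qquad\xi_{j,i}=\xi_{j,i-1}-\gamma_i\tilde K_{i-1}g_i(\xi_{j,i-1}),
$$
$$
R_{j,h}=\sum_{i=j}^h\Pi_{j,i},\qquad V_{j,h}=\sum_{i=j}^h\xi_{j,i},\qquad\tilde M_{j,h}=\sum_{i=j}^h\tilde K_iz_{i+1}u_{i+1}.
$$
As long as the truncation has been inactive since time $j$, we have $\beta_i=\Pi_{j,i}\beta_j+\xi_{j,i}$. Let $\mathcal E_j=\{\tilde K_i=K_i\text{ for all }i\ge j\}$. On this event, $T_h=T_j+(R_{j,h}-I)\beta_j+V_{j,h}$. For S2SLS, $h>j$ and $F\in\mathcal F_j$, Lemma 5(a) and (d) therefore give
$$
\mathbb E\big[\|T_h-M_h\|;\mathcal E_j\cap F\big]\le C\big\{h^{a/2}+N_j^{1/2}+(j+1)\mathbb E[B_j;F]\big\}. \tag{10}
$$

**Proof of Lemma 1.**

*Part 1. Upper bound.* By (6) and (7), $\log(1+B_j)-\Xi_j$ is at most
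$$
\log(1+\|\beta_0\|)+\sum_{i=1}^j\Big\{\log(1+\|w_i\|^2)+\tfrac12\log\operatorname{cond}(Q_{i-1})+\log^+\frac1{\sigma_{\min}(S_{i-1})}\Big\}.
$$
This is tame by (A3), (A4) and Lemma 3.

*Part 2. Lower bound.* Choose $i_0$ with $\gamma_{i_0}\le1/2$. For $i\ge i_0$, condition on $\mathcal F_{i-1}$ and write $A=\gamma_iK_{i-1}$ and $\beta=\beta_{i-1}$. Then $\beta_i=p(w_i)$ for the quadratic polynomial $p(w)=\beta-Az(x'\beta-u)$. We claim that
$$
1+\|p\|_{L^2}\ge c(1+\|A\|)(1+\|\beta\|)/\tau_{i-1}. \tag{11}
$$
Lemma 2(b) gives $\|p\|_{L^2}\ge c\|A\|(1+\|\beta\|)-\|\beta\|$. This proves (11) when $\|A\|$ exceeds a large constant $C_0$.

Suppose instead that $\|A\|\le C_0$, and put $p_0=\beta-Azx'\beta$. The average of $p_0$ over the past observations is
$$
\beta-\gamma_iK_{i-1}\Phi_{i-1}\beta=(1-\gamma_i)\beta.
$$
Hence $\|p_0\|_{L^2}\ge c\|\beta\|/\tau_{i-1}$ by Lemma 2(c). Since $\|p-p_0\|_{L^2}\le C$, (11) follows again.

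Lemma 2(a) implies $\mathbb E_{i-1}(1+\|\beta_i\|)^{-\kappa}\le C(1+\|p\|_{L^2})^{-\kappa}$. Thus
$$
D_i=\log^+\frac{(1+\gamma_i\|K_{i-1}\|)(1+\|\beta_{i-1}\|)}{\tau_{i-1}(1+\|\beta_i\|)}
$$
satisfies $\mathbb E_{i-1}e^{\kappa D_i}\le C$. Telescoping gives
$$
\log(1+\|\beta_j\|)\ge\sum_{i=i_0}^j\log(1+\gamma_i\|K_{i-1}\|)-\sum_{i=i_0}^j(D_i+\log\tau_{i-1}).
$$
The first sum is at least $\Xi_j-CN_j$ by (6). The second is tame by Lemma 3. ∎

**Proof of Theorem 1.** For later use, we allow any $n_0=o(\log n)$. Put
$$
J=\big\lceil\{(n_0+\ell_n)\log n\}^{1/2}\big\rceil,
$$
so that $n_0+\ell_n=o(J)$ and $J=o(\log n)$. Let $\pi_n(\theta)$ denote any sequence of the form
$$
\exp\{-(\mathcal I+o(1))(n_0+\theta\ell_n)\}.
$$
Call a probability *negligible* if it is $O(e^{-cJ})$. Negligible probabilities are $o(\pi_n(\theta))$ for every $\theta$. They include $\mathbb P(\mathcal E_J^c)$, by Lemma 5(d), and every negative power of $n$. They also include $\mathbb P(X>\epsilon\log n)\le C^{N_J}n^{-\kappa\epsilon}$, for $X$ as in Lemma 1 with $j=J$.

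*Part 1. The early excursion.* We show that, for every $\theta>0$,
$$
\mathbb P(\|\beta_J\|>n^\theta)=\pi_n(\theta),\qquad\mathbb P(B_J>n^\theta)=\pi_n(\theta). \tag{12}
$$
Fix a small $\epsilon>0$, and take $L$ and $\delta_0$ from Lemma 4.

First let $m=\lceil(\theta+\epsilon)\ell_n\rceil$. On the event in Lemma 4(a), since $N_{i-1}\ge i$,
$$
\Xi_J\ge\Xi_m\ge(1-a)\log m!-Cm=(\theta+\epsilon+o(1))\log n. \tag{13}
$$
By Lemma 1, $\mathbb P(\|\beta_J\|>n^\theta)$ is at least $ce^{-(\mathcal I+\epsilon)N_m}$ minus a negligible term.

Next let $m=\lfloor(\theta-\epsilon)\ell_n\rfloor$. Outside the event in Lemma 4(b), each term of $\Xi_J$ with $i>m$ is at most $\log(1+\gamma_0/\delta_0)$. Each term with $i\le m$ is at most $\log(Ci^{-a}\log n)$, because $N_m\le\log n$ for large $n$. Therefore
$$
\Xi_J\le m\log\log n-a\log m!+CJ=(\theta-\epsilon+o(1))\log n.
$$
By Lemma 1, $\mathbb P(B_J>n^\theta)$ is at most $Ce^{-(\mathcal I-\epsilon)N_m}$ plus a negligible term. Letting $\epsilon\downarrow0$ proves (12).

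*Part 2. Upper bound for the sum.* Let $h=h_n$ satisfy $\sqrt n\le h\le n$, and suppose that $h\le n^{2\theta-r}$ for some $r>0$. We will prove that
$$
\mathbb P(|\psi'T_h|>n^\theta)=\pi_n(\theta),\qquad\mathbb P(\|T_h\|>n^\theta)=\pi_n(\theta). \tag{14}
$$
Constant factors in the thresholds do not matter, since $\theta$ can be perturbed. Thus (14) with $h=n$ proves the theorem.

Apply (10) with $j=J$ and $F=\{B_J\le n^{\theta-\epsilon}\}$. Since $\mathbb E\|M_h\|\le C\sqrt h$, Markov's inequality gives
$$
\mathbb P(\|T_h\|>n^\theta)\le\pi_n(\theta-\epsilon)+\mathbb P(\mathcal E_J^c)+Cn^{-\theta}\big(\sqrt h+Jn^{\theta-\epsilon}\big).
$$
The last two terms are negligible. Letting $\epsilon\downarrow0$ gives the upper bounds in (14).

*Part 3. The excursion does not cancel.* Put $\delta_n=\{(n_0+\ell_n)/J\}^{1/4}$ and
$$
H_n=\big\{\|\beta_J\|>n^{\theta+\epsilon},\ \|\Phi_J-G\|+\|Q_J-Q\|\le\delta_n\big\}.
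$$
We have $\delta_n^2J/(n_0+\ell_n)\to\infty$ and $n_0/N_J=o(\delta_n)$. Hence $\mathbb P(H_n)=\pi_n(\theta+\epsilon)$ by (8) and (12). It suffices to prove that, uniformly on $H_n$,
$$
\mathbb P(|\psi'T_h|>n^\theta\mid\mathcal F_J)\ge\tfrac12-o(1). \tag{15}
$$
Fix any sequence of histories in $H_n$ and work with the conditional laws. Passing to a subsequence, assume that $e_n=\beta_J/\|\beta_J\|$ converges to a unit vector $e$.

Run the algorithm a second time with $w_{J+1}$ and $w_{J+2}$ interchanged, and mark this run by $\circ$. The two runs have the same conditional law. They also have the same gains from time $J+2$ onward, because $\Phi_i$ and $Q_i$ are symmetric in the observations. Consequently
$$
T_h-T_h^\circ=(\beta_{J+1}-\beta_{J+1}^\circ)+R\,(\beta_{J+2}-\beta_{J+2}^\circ), \tag{16}
$$
where $R$ is $R_{J+2,h}$ computed with untruncated gains.

Write $\gamma=\gamma_{J+1}$. By the definition of $H_n$ and the strong law,
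$$
\sup_{i\ge J}\big(\|\Phi_i-G\|+\|Q_i-Q\|\big)\to0\quad\text{in probability.}
$$
So, for every fixed $\delta$, the conditional probability of $\mathcal E_J$ tends to one. Lemma 5(b) then gives $\gamma R\to I$ in probability.

Let $A_k=K_JG_{J+k}$ for $k=1,2$. We have $\gamma_{J+2}K_{J+1}=\gamma\{K_J+O_P(1/J)\}$, and $\|\beta_J\|\ge J$ for large $n$. Therefore
$$
\frac{\beta_{J+1}}{\|\beta_J\|}=(I-\gamma A_1)e_n+O_P(\gamma/J),\qquad\frac{\beta_{J+2}}{\|\beta_J\|}=(I-\gamma A_2)(I-\gamma A_1)e_n+O_P(\gamma/J).
$$
The same expansions hold for the second run with $A_1$ and $A_2$ interchanged. Since $\gamma J\to\infty$, (16) yields
$$
\frac{\psi'(T_h-T_h^\circ)}{\gamma\|\beta_J\|}=\psi'(A_2-A_1+A_2A_1-A_1A_2)e_n+o_P(1).
$$
The right side converges in distribution to the polynomial $q(w_1,w_2)$ obtained by replacing $A_k$ with $Kz_kx_k'$ and $e_n$ with $e$. As $KG=I$,
$$
\mathbb E[q(w_1,w_2)\mid w_1]=\psi'e-(\psi'Kz_1)(x_1'e).
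$$
On $\mathcal A$, the affine function $\psi'Kz$ is nonconstant by (A7), and $x'e$ is nonzero because $Ge\ne0$. Their product is therefore nonconstant. So $q$ is a nonzero polynomial on $\mathcal A^2$, and $q\ne0$ almost surely by (A5).

Since $n^\theta=o(\gamma\|\beta_J\|)$, we conclude that $|\psi'(T_h-T_h^\circ)|>2n^\theta$ with conditional probability tending to one. On that event, one of the identically distributed variables $|\psi'T_h|$ and $|\psi'T_h^\circ|$ exceeds $n^\theta$. This proves (15). Letting $\epsilon\downarrow0$ completes the proof of (14). ∎

**Proof of Theorem 2.** We again allow $n_0=o(\log n)$. For $\theta>1/2$, (14) gives
$$
2\Delta_n\ge\mathbb P(|\psi'T_n|>n^\theta)-\mathbb P(\omega|\mathcal Z|>n^{\theta-1/2})=\pi_n(\theta).
$$
Letting $\theta\downarrow1/2$ proves the lower bound.

Lemma 2(b) shows that $\Omega$ is positive definite, so $\omega>0$. The classical Berry–Esseen theorem for $\psi'M_n$ and Markov's inequality give, for any event $F$,
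$$
\Delta_n\le Cn^{-1/2}+\mathbb P(F^c)+C\big(n^{-1/2}\,\mathbb E[\|T_n-M_n\|;F]\big)^{1/2}. \tag{17}
$$
Take $F=\mathcal E_J\cap\{B_J\le n^{1/2-\epsilon}\}$. The last term is negligible by (10), and $\mathbb P(F^c)=\pi_n(1/2-\epsilon)$ by (12). Letting $\epsilon\downarrow0$ gives $\Delta_n=\pi_n(1/2)$. ∎

**Proof of Corollary 1.** By Theorem 1, $\mathbb E|\psi'\bar\beta_n|^p\ge n^{p(\theta-1)-o(1)}$ for arbitrarily large $\theta$. This is the first claim.

For the second, Lemma 4(a) with $m=n$ gives $\Xi_n\ge(1-a)\log n!-Cn$ with probability at least $ce^{-(\mathcal I+1)n}$, as in (13). In Lemma 1 with $j=n$, we have $\mathbb P(X>C'n)\le e^{-(\mathcal I+2)n}$ for large $C'$. Hence $1+\|\beta_n\|\ge(n!)^{1-a}e^{-Cn}$ with probability at least $e^{-Cn}$. ∎

**Proof of Theorem 3.** The algorithm agrees with S2SLS up to time $n_1$, so (12) applies, as does (14) with $h=n_1$. Since $n_0$ is fixed, $\pi_n(\theta')=o(\pi_n(\theta))$ whenever $\theta'>\theta$. Put
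$$
\eta=(2a-1)/12,\qquad k=\lceil n^\eta\rceil,\qquad j=n_1+k,\qquad\hat\beta=\bar\beta_{n_1}.
$$
Define the $\mathcal F_{n_1}$-measurable event
$$
F_1=\{\tilde K_i=K_i\text{ for }J\le i<n_1\}\cap\{B_J\le n^2\}\cap\{\|T_{n_1}\|\le n^{1+\eta}\}.
$$
Then $\mathbb P(F_1^c)\le\pi_n(1+\eta)$. Lemma 5(a) gives $\mathbb E[\|\beta_{n_1}\|;F_1]\le C\gamma_{n_1}^{1/2}$.

*Part 1. The weights.* Let $\Omega(\beta)=\mathbb E[g_i(\beta)g_i(\beta)']$. By Lemma 2(b), its eigenvalues lie between $c(1+\|\beta\|^2)$ and $C(1+\|\beta\|^2)$. Given $\mathcal F_{n_1}$, the matrices $g_l(\hat\beta)g_l(\hat\beta)'/(1+\|\hat\beta\|^2)$, $l>n_1$, are i.i.d., with second moment at most $\mathbb E\|w\|^8$.

By the Hájek–Rényi inequality and (8), there is an event $F_2$ with $\mathbb P(F_2^c)\le C/k$ on which
$$
\tfrac12\Omega(\hat\beta)\preceq\frac1r\sum_{l=n_1+1}^{n_1+r}g_l(\hat\beta)g_l(\hat\beta)'\preceq2\Omega(\hat\beta)\ \text{ for all }r\ge k,\qquad\tfrac12Q\preceq Q_{n_1}\preceq2Q,
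$$
and $\sup_{i\ge n_1}\|\Phi_i-G\|\le\frac12\min\{\sigma_{\min}(G),1/\Lambda\}$. Put $F=F_1\cap F_2$.

The condition number of a sum of two positive definite matrices is at most the larger of their condition numbers. By (5), on $F$ we thus have $\operatorname{cond}(W_i)\le C$ for $i\ge j$, with $C$ independent of $\Lambda$. By (6), $F\subset\mathcal E_j$ when $\Lambda$ is large.

For $n_1\le i<j$, on $F$,
$$
\operatorname{cond}(W_i)\le C(1+k\|\hat\beta\|^2/n_1)\le C(1+n^{2+3\eta}/n_1^3)\le Cn^{1/2+3\eta}.
$$
So $\|K_i\|\le\Lambda_n:=Cn^{1/4+2\eta}$ for these $i$. Note that $k\Lambda_n\le Cn^{a/2}$.

*Part 2. The second stage.* Let
$$
Y=\prod_{l=n_1+1}^j(1+\gamma_{n_1}\Lambda_n\|w_l\|^2),\qquad\bar B=(1+\|\beta_{n_1}\|)Y-1.
$$
By (7), $\max_{n_1\le i\le j}\|\beta_i\|\le\bar B$ on $F$. The variable $Y$ is independent of $\mathcal F_{n_1}$. Since $n^{a/2}\gamma_{n_1}\le\gamma_0$, it satisfies $\mathbb EY\le1+Cn^{a/2}\gamma_{n_1}$. Therefore
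$$
\mathbb E[\bar B;F_1]\le C(\gamma_{n_1}^{1/2}+n^{a/2}\gamma_{n_1})\le Cn^{a/2}\gamma_{n_1}.
$$
On $F$,
$$
T_n-T_{n_1}=\sum_{n_1<i<j}\beta_i+R_{j,n}\beta_j+V_{j,n}.
$$
The variable $\bar B$ is $\mathcal F_j$-measurable, and $k+\mathbb E_j\|R_{j,n}\|\le C/\gamma_{n_1}$. With Lemma 5(c), this gives
$$
\mathbb E\big[\|T_n-T_{n_1}-\tilde M_{j,n}\|;F\big]\le Cn^{a/2}. \tag{18}
$$
Also $\mathbb E\|\tilde M_{j,n}\|^2\le Cn$. Hence $\mathbb P(\|T_n-T_{n_1}\|>n^{\theta'})\le\pi_n(1+\eta)$ for every $\theta'>1/2$.

Combining this with (14) for $h=n_1$, we obtain $\mathbb P(|\psi'T_n|>n^\theta)=\pi_n(\theta)$ for $1/2<\theta<1+\eta$. This proves (3). The lower bound in (4) follows as in Theorem 2.

*Part 3. Upper bound in (4).* Take $0<\epsilon<\nu/2$ and $F_3=\{\|T_{n_1}\|\le n^{1/2-\epsilon}\}\in\mathcal F_{n_1}$. By (14), $\mathbb P(F_3^c)=\pi_n(1/2-\epsilon)$. On $F_3$ we have $\|\hat\beta\|\le n^{-\epsilon}$, so (5) gives
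$$
\mathbb E[\|W_i^{-1}-\Omega\|^2;F_3]\le C\{(n_1/i)^2+1/i+n^{-2\epsilon}\},\qquad i>n_1.
$$
Let $K_{\rm e}=(G'\Omega^{-1}G)^{-1}G'\Omega^{-1}$, and take $\Lambda>\|K_{\rm e}\|$. Local Lipschitz continuity of the gain and the bound (9) imply
$$
\|\tilde K_i-K_{\rm e}\|\le C(\|\Phi_i-G\|+\|W_i^{-1}-\Omega\|).
$$
By orthogonality of martingale increments,
$$
\mathbb E\Big[\Big\|\tilde M_{j,n}-\sum_{i=1}^nK_{\rm e}z_iu_i\Big\|^2;F_3\Big]\le C(n_1+n^{1-2\epsilon}).
$$
Combine this with (18), and apply (17) on $F\cap F_3$ with $K_{\rm e}$ in place of $K$. We get $\Delta_n\le\pi_n(1/2-\epsilon)$. Let $\epsilon\downarrow0$. ∎

**Proof of Corollary 2.** Fix $\theta\in(1/2,1)$. Put $h=\lceil\sqrt n\rceil$ and $F=\mathcal E_J\cap\{B_J\le n^{\theta+1/8}\}$. By (12), $\mathbb P(F^c)=o(\pi_n(\theta))$. On $F$, for $s\ge h$,
$$
T_s-T_h=\sum_{h<i\le s}\Pi_{J,i}\beta_J+V_{J,s}-V_{J,h}. \tag{19}
$$
By Lemma 5(a), $\mathbb E[\sum_{i>h}\|\Pi_{J,i}\beta_J\|;F]\le C$.

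(a) Equation (19) and Lemma 5(d) give
$$
\mathbb E[\|T_n-T_h-(M_n-M_h)\|;F]\le Cn^{a/2}.
$$
The variable $\psi'(M_n-M_h)/(\omega\sqrt n)$ is independent of $T_h$, and is within $O(n^{-1/2})$ of $\mathcal Z$ in Kolmogorov distance. So the noncoverage probability equals
$$
\mathbb E\,\Psi\big(\psi'T_h/(\omega\sqrt n)\big)+o(\pi_n(\theta)),\qquad\Psi(t)=\mathbb P(|\mathcal Z+t|>q_\alpha).
$$
We have $\Psi\ge\alpha$ everywhere, and $\Psi(t)\to1$ as $|t|\to\infty$. By (14), the excess over $\alpha$ is at least $\pi_n(\theta)$. It is at most $2\Delta_n$. Let $\theta\downarrow1/2$.

(b) For $s<h$, on $F$,
$$
\|T_s-T_h\|\le\Big(J+\sum_{i\ge J}\|\Pi_{J,i}\|\Big)B_J+\|V_{J,s}\|+\|V_{J,h}\|,
$$
where $V_{J,s}=0$ for $s<J$. Define
$$
U=\|T_n-T_h\|+\Big(n^{-1}\sum_{s=1}^n\|T_s-T_h\|^2\Big)^{1/2}.
$$
By (19) and Lemma 5(a) and (c), for some small $r>0$,
$$
\mathbb E[U;F]\le C\sqrt n+C(h/n)^{1/2}Jn^{\theta+1/8}\le Cn^{\theta-2r}.
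$$
By (14) and Markov's inequality, the event $\{|\psi'T_h|>n^\theta,\ U\le n^{\theta-r}\}$ has probability $\pi_n(\theta)$. On it,
$$
|t_n|=\frac{|\psi'T_n|}{\{n^{-1}\sum_s(\psi'T_s-\frac sn\psi'T_n)^2\}^{1/2}}=\frac{1+O(n^{-r})}{\{n^{-1}\sum_s(1-s/n)^2\}^{1/2}+O(n^{-r})}=\sqrt3+O(n^{-r}).
$$
The variable $t_\infty$ has a bounded density, because its normal numerator is independent of its integrable denominator. It thus gives probability $O(n^{-r})$ to these two intervals around $\pm\sqrt3$. The Kolmogorov distance is therefore at least $\{\pi_n(\theta)-O(n^{-r})\}/4$. Let $\theta\downarrow1/2$. ∎

**Proof of Theorem 4.** Part (a) was proved with Theorem 2. If $\liminf n_0/\log n=0$, apply (a) along a subsequence with $n_0=o(\log n)$. Along it, $\Delta_n=n^{-o(1)}$.

Conversely, suppose that $n_0\ge c\log n$. Then $\mathbb P(\mathcal E_0^c)$ is polynomially small by Lemma 5(d), and so is $\mathbb P(\|\beta_0\|>n^{1/4})$ by (A3). Apply (10) with $j=0$, and then (17) with $F=\mathcal E_0\cap\{\|\beta_0\|\le n^{1/4}\}$. ∎

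**Proof of Theorem 5.** Take $j=\lceil C_1\log n\rceil$, with $C_1$ so large that $\mathbb P(\mathcal E_j^c)\le C/n$. For large $n$, the cap is inactive after time $j$ on $\mathcal E_j$, so (10) remains valid. By (7) for the capped gains,
$$
\mathbb E(1+B_j)\le C\prod_{i=1}^j\big(1+\gamma_i^{1/2}\mathbb E\|w\|^2\big)\le C\exp(Cj^{1-a/2})=n^{o(1)}.
$$
Hence $\mathbb E[\|T_n-M_n\|;\mathcal E_j]\le Cn^{a/2}$, and (17) gives the result. ∎

### A.2. Auxiliary Lemmas

We assume (A1)–(A5) throughout. Let $\mathcal P$ be the space of polynomial functions of degree at most two on $\mathcal A$. By (A5), $\|p\|_{L^2}=(\mathbb E|p(w)|^2)^{1/2}$ is a norm on this finite-dimensional space.

**Lemma 2.** *The following bounds hold. Parts (a) and (c) also hold for vector-valued $p$.*

*(a) For all small $\kappa>0$, $\mathbb E|p(w)|^{-\kappa}\le C\|p\|_{L^2}^{-\kappa}$ for every nonzero $p\in\mathcal P$.*

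*(b) $\|(\lambda'z)(x'v+tu)\|_{L^2}$ lies between $c\|\lambda\|(\|v\|+|t|)$ and $C\|\lambda\|(\|v\|+|t|)$.*

*(c) If $p\in\mathcal P$ is a quadratic polynomial in $(x,z)$ alone, then $|N_i^{-1}\sum_{l\le i}p(w_l)|\le C\tau_i\|p\|_{L^2}$.*

*Proof.* (a) Let $d=\dim\mathcal A$. The Remez inequality of Brudnyi and Ganzburg (1973) gives, for every ball $B\subset\mathcal A$ and nonzero $p\in\mathcal P$,
$$
\operatorname{vol}\{w\in B:|p(w)|\le t\sup\nolimits_B|p|\}\le C_d\,t^{1/2}\operatorname{vol}(B).
$$
For balls with a fixed center and radius $r\ge1$, equivalence of norms gives $\sup_B|p|\ge c\|p\|_{L^2}$. The bounded density and Chebyshev's inequality yield
$$
\mathbb P(|p(w)|\le t\|p\|_{L^2})\le C(r^dt^{1/2}+r^{-2}).
$$
For $t\le1$, choose $r=t^{-1/(2d+4)}$. The bound becomes $Ct^{1/(d+2)}$, which proves (a).

(b) If $\lambda\ne0$ and $(v,t)\ne0$, both factors are nonzero on $\mathcal A$ by (A1) and (A5). So is their product. The claim follows by homogeneity and compactness.

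(c) By equivalence of norms on this subspace of $\mathcal P$, we have $|p(w)|\le C\|p\|_{L^2}(1+\|x\|^2+\|z\|^2)$ on $\mathcal A$.

For vector-valued $p$, apply (a) to the coordinate of largest norm and (c) to each coordinate. ∎

**Lemma 3.** *The following sums are tame, and in particular almost surely finite:*
$$
\text{(a)}\ \sum_{i=-n_0}^j\log\tau_i,\qquad\text{(b)}\ \sum_{i=0}^j\log\operatorname{cond}(Q_i),\qquad\text{(c)}\ \sum_{i=0}^j\log^+\frac1{\sigma_{\min}(S_i)}.
$$

*Proof.* (a) Write $N=N_j$. Since $N_i\tau_i$ is increasing,
$$
\prod_{i\le j}\tau_i\le(N^N/N!)\,\tau_j^N\le(e\tau_j)^N\le(e/t)^Ne^{tN\tau_j}.
$$
With $t$ from (A4), the right side has expectation at most $C^N$.

(b) Adding a nonnegative multiple of $I$ cannot increase the condition number, so take $\eta_0=0$. Then $\lambda_{\max}(Q_i)\le\tau_i$. For $d_g-n_0\le l\le j$, let
$$
\mu_l=\min\Big\{1,\ \lambda_{\min}\Big(\sum_{s=0}^{d_g-1}z_{l-s}z_{l-s}'\Big)\Big\}.
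$$
This smallest eigenvalue is at least the determinant divided by the $(d_g-1)$th power of the trace. The determinant is the product of the squared distances from each vector in the window to the span of its predecessors. Each distance is at least $|\lambda'z|$ for a unit vector $\lambda$ determined by those predecessors. Lemma 2(a) and Cauchy–Schwarz therefore give $\mathbb E\mu_l^{-\kappa}\le C$. Windows $d_g$ apart are independent, so $\sum_l\log(1/\mu_l)$ is a sum of $d_g$ tame variables.

Let $\mu_{(1)}\le\mu_{(2)}\le\cdots$ be the increasing rearrangement of the $\mu_l$. By time $i\ge0$, there are $r=N_i-d_g+1\ge N_i/d_g$ complete windows. Each observation lies in at most $d_g$ of them. Hence
$$
d_gN_i\lambda_{\min}(Q_i)\ge\sum_{l\le i}\mu_l\ge\frac r2\,\mu_{(\lceil r/2\rceil)}.
$$
As $i$ varies, each order statistic is used at most twice. Thus
$$
\sum_{i=0}^j\log\operatorname{cond}(Q_i)\le\sum_{i=0}^j\log\tau_i+CN_j+2\sum_l\log(1/\mu_l).
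$$

(c) Put $s_{k,i}=\min\{1,\sigma_k(S_i)\}$ and $s_{0,i}=1$. We claim that, for $1\le k\le d_\beta$ and $i\ge-n_0$,
$$
-\log s_{k,i+1}\le-k\log s_{k-1,i}+\log\tau_i+D_{k,i+1}, \tag{20}
$$
where $D_{k,i+1}\ge0$ is $\mathcal F_{i+1}$-measurable and $\mathbb E_ie^{\kappa D_{k,i+1}}\le C$.

Condition on $\mathcal F_i$ and write $s=s_{k-1,i}$. We may assume $s>0$. Let $\sigma_l$, $\lambda_l$, $v_l$ be the singular values and the left and right singular vectors of $S_i$. Put $\zeta_l=\lambda_l'z$ and $\chi_l=v_l'x$. The compression of $S_i+zx'$ to the first $k$ singular directions is
$$
A=\operatorname{diag}(\sigma_1,\dots,\sigma_k)+\zeta\chi'.
$$
Its determinant is $\sigma_1\cdots\sigma_{k-1}\,p(w)$, where
$$
p(w)=\sigma_k+\zeta_k\chi_k+\sum_{l<k}\frac{\sigma_k}{\sigma_l}\zeta_l\chi_l.
$$
Let $c_0$ be a small constant. If $\sigma_k\le c_0s$, Lemma 2(b) gives $\|p\|_{L^2}\ge\|\zeta_k\chi_k\|_{L^2}-Cc_0\ge c$. If $\sigma_k>c_0s$, then $N_i\ge1$, and the average of $p$ over the past observations is $\sigma_k(1+k/N_i)\ge c_0s$. By Lemma 2(c), in both cases $\|p\|_{L^2}\ge cs/\tau_i$.

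For $l<k$, we have $\sigma_l(A)\le\sigma_l+\|w\|^2\le\sigma_l(1+\|w\|^2)/s$. Therefore
$$
\sigma_k(S_i+zx')\ge\sigma_k(A)=\frac{|\det A|}{\prod_{l<k}\sigma_l(A)}\ge\frac{s^k}{\tau_i}\cdot\frac{c\,|p(w)|}{\|p\|_{L^2}(1+\|w\|^2)^{k-1}}.
$$
Let $D_{k,i+1}$ be $\log^+$ of the reciprocal of the last factor at $w=w_{i+1}$. Lemma 2(a) and Cauchy–Schwarz give the required moment bound, proving (20).

Since $n_0\ge d_\beta$, we can iterate (20) down to $k=0$ from any $i\ge0$. This gives
$$
-\log s_{d_\beta,i}\le d_\beta!\sum_{r=0}^{d_\beta-1}\big(\log\tau_{i-r-1}+D_{d_\beta-r,\,i-r}\big).
$$
Sum over $i$ and use (a). ∎

**Lemma 4.** *Assume also (A6). Then $\mathcal I>0$. For every $\epsilon>0$, there are $L\ge1$ and $\delta_0,c,C>0$ such that, for all $n_0$ and $m\ge0$:*

*(a)* $\mathbb P\big(\max_{0\le i\le m}\sigma_{\min}(S_i)\le L\big)\ge ce^{-(\mathcal I+\epsilon)N_m}$;

*(b)* $\mathbb P\big(\inf_{i\ge m}\sigma_{\min}(\Phi_i)<\delta_0\big)\le Ce^{-(\mathcal I-\epsilon)N_m}$.

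*Proof.* For a unit vector $v$, write $f=z(x'v)$ and $\phi(\lambda)=\mathbb Ee^{\lambda'f}$. By (A4), $\phi(-tGv)\le1-t\|Gv\|^2+Ct^2$ for small $t$, uniformly in $v$. Hence $\mathcal I>0$.

(a) We use the usual exponential change of measure. Choose $v$ with $\inf\phi\ge e^{-\mathcal I-\epsilon/3}$. For $\lambda\neq0$, we have $\lambda'f\ne0$ almost surely. It follows that $\mathbb P(\lambda'f>0)>0$, since otherwise $\phi(t\lambda)\to0$ as $t\to\infty$.

Let $\phi_r(\lambda)=\mathbb E[e^{\lambda'f};\|w\|\le r]$. By Dini's theorem on the unit sphere, for all large $r$,
$$
\phi_r(\lambda)\ge\mathbb E[(\lambda'f)^+;\|w\|\le r]\ge c\|\lambda\|.
$$
Since $\phi_r(0)\le1$, the function $\phi_r$ has a minimizer $\lambda_r$, and these minimizers are bounded. Fatou's lemma along convergent subsequences gives $\liminf_r\phi_r(\lambda_r)\ge\inf\phi$. Fix $r$ with $\phi_r(\lambda_r)\ge e^{-\mathcal I-2\epsilon/3}$.

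Let $P'$ have density $e^{\lambda_r'f}1\{\|w\|\le r\}/\phi_r(\lambda_r)$ with respect to the true law. Under $P'$, the walk $S_iv$ has bounded, centered increments with nonsingular covariance. By Donsker's theorem and compactness, there is $q>0$ with the following property for all large $L$. From any point in the ball of radius $L/2$, with probability at least $q$, the walk stays in the ball of radius $L$ for $\lceil L^2\rceil$ steps and ends in the ball of radius $L/2$.

Concatenating blocks and changing measure gives
$$
\mathbb P\Big(\max_{i\le m}\|S_iv\|\le L\Big)\ge\phi_r(\lambda_r)^{N_m}\,e^{-L\|\lambda_r\|}\,q^{1+N_m/L^2}.
$$
Choose $L$ with $L^{-2}\log(1/q)\le\epsilon/3$, and use $\sigma_{\min}(S_i)\le\|S_iv\|$.

(b) We may assume $\epsilon<\mathcal I$. For a matrix $A$, let
$$
\mathcal R(A)=\sup_\Theta\{\langle\Theta,A\rangle-\log\mathbb Ee^{\langle\Theta,zx'\rangle}\}.
$$
The moment generating function is finite near zero. Cramér's theorem (Dembo and Zeitouni, 1998, Corollary 6.1.6) then states that $\mathcal R$ has compact level sets and that, for closed $\mathcal C$,
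$$
\limsup_{N_i\to\infty}N_i^{-1}\log\mathbb P(\Phi_i\in\mathcal C)\le-\inf_{\mathcal C}\mathcal R.
$$
If $Av=0$ for a unit $v$, taking $\Theta=\lambda v'$ shows that $\mathcal R(A)\ge\mathcal I$. So the compact set $\{\mathcal R\le\mathcal I-\epsilon/2\}$ contains only full-rank matrices, and $\sigma_{\min}>\delta_0$ on it for some $\delta_0>0$. Hence $\mathbb P(\sigma_{\min}(\Phi_i)\le\delta_0)\le Ce^{-(\mathcal I-\epsilon)N_i}$. Sum over $i\ge m$. ∎

The last lemma adapts the standard analysis of Polyak–Ruppert averaging to the truncated gains.

**Lemma 5.** *Let $h>j\ge0$. Parts (a)–(c) hold for both algorithms.*

*(a) For $i\ge j$, $\mathbb E_j\|\Pi_{j,i}\|^2\le Ce^{-(\Gamma_i-\Gamma_j)}$ and $\mathbb E_j\|\xi_{j,i}\|^2\le C\gamma_{i+1}$. Also, $\mathbb E_j\sum_{i\ge j}\|\Pi_{j,i}\|\le C/\gamma_{j+1}$.*

*(b) $\sup_{h\ge2j}\mathbb E_j\|\gamma_{j+1}R_{j,h}-I\|\le C\delta+o(1)$ as $j\to\infty$. The $o(1)$ is deterministic, and $C$ does not depend on $\delta$.*

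*(c) $\mathbb E\|V_{j,h}-\tilde M_{j,h}\|\le Ch^{a/2}$ and $\mathbb E\big(h^{-1}\sum_{s=j}^h\|V_{j,s}\|^2\big)^{1/2}\le C\sqrt h$.*

*(d) For S2SLS with $\delta=1/2$, $\mathbb P(\mathcal E_j^c)\le Ce^{-cN_j}$ and $\mathbb E\|V_{j,h}-M_h\|\le C(h^{a/2}+N_j^{1/2})$.*

*Proof.* Consider
$$
b_i=b_{i-1}-\gamma_i\tilde K_{i-1}z_i(x_i'b_{i-1}-\iota u_i).
$$
The columns of $\Pi_{j,i}$ solve this with $\iota=0$, and $\xi_{j,i}$ solves it with $\iota=1$ and $b_j=0$.

(a) By (9),
$$
\mathbb E_{i-1}\|b_i\|^2\le(1-\gamma_i+C\gamma_i^2)\|b_{i-1}\|^2+C\iota\gamma_i^2.
$$
Iterate this, using $\sum\gamma_i^2<\infty$ and the elementary bounds
$$
\sum_{l=1}^i\gamma_l^2e^{-(\Gamma_i-\Gamma_l)}\le C\gamma_{i+1},\qquad\sum_{i\ge j}e^{-(\Gamma_i-\Gamma_j)/2}\le C/\gamma_{j+1}.
$$

(b) Dividing the recursion by $\gamma_i$ and summing by parts gives
$$
\begin{aligned}
\sum_{i=j}^hb_i-\frac{b_j}{\gamma_{j+1}}-\iota\tilde M_{j,h}={}&-\frac{b_{h+1}}{\gamma_{h+1}}+\sum_{i=j+1}^h(\gamma_{i+1}^{-1}-\gamma_i^{-1})b_i\\
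&+\sum_{i=j}^h(I-\tilde K_iG)b_i-\sum_{i=j}^h\tilde K_i(G_{i+1}-G)b_i.
\end{aligned} \tag{21}
$$
The last sum is a martingale. Take $\iota=0$ and $\|b_j\|=1$, and multiply by $\gamma_{j+1}$. By (a) and (9), the conditional expected norms of the four terms on the right are at most constant multiples of
$$
(h/j)^ae^{-(\Gamma_h-\Gamma_j)/2},\qquad j^{a-1},\qquad\delta,\qquad\gamma_{j+1}^{1/2}.
$$
The first tends to zero uniformly in $h\ge2j$.

(c) Take $\iota=1$ and $b_j=0$ in (21). By (a), the first two terms on the right have expected norm $O(h^{a/2})$. By (9) and Cauchy–Schwarz, the third has expected norm at most
$$
C\sum_{i=0}^h(i+1)^{-1/2}\gamma_{i+1}^{1/2}\le Ch^{(1-a)/2}.
$$
The fourth has $L^2$ norm $O(h^{(1-a)/2})$. Since $a>1/2$, the first claim follows.

For the second, use (21) with $s\le h$ in place of $h$. The endpoint term and the two martingales have $L^2$ norm $O(\sqrt h)$ for each $s$. The other two sums are dominated, uniformly in $s$, by the sums of norms just bounded.

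(d) Suppose that $\Phi_i$ and $N_i^{-1}\sum_{l\le i}z_lz_l'$ are sufficiently close to $G$ and $Q$. Then $\operatorname{cond}(Q_i)\le4\operatorname{cond}(Q)$, and (6) gives $\tilde K_i=K_i$ for large $\Lambda$. The first claim follows from (8) and a union bound.

Local Lipschitz continuity and (9) give $\|\tilde K_i-K\|\le C(\|\Phi_i-G\|+\|Q_i-Q\|)$. Thus $\mathbb E\|\tilde K_i-K\|^2\le C(N_i^{-1}+n_0^2N_i^{-2})$. By orthogonality of martingale increments,
$$
\mathbb E\|\tilde M_{j,h}-M_h\|^2\le C\{N_j+\log(h+1)\}.
$$
Combine this with (c). ∎
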